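\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Cl}{\textnormal{Cluster}}
\newcommand{\nm}[1]{\|{#1}\|_F}
\newcommand{\One}[1]{\mathbf{1}\{{#1}\}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A proof by rescaling of the selective F test \\ for clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a hypothesis is suggested by the data, a valid test must account for how it was chosen. Clustering is a basic example, since estimated clusters look different even when all observations come from one population. For Gaussian data with unknown variance, \citet{yun2023} show that the F statistic comparing two estimated clusters has a truncated F distribution after suitable conditioning. Their proof, like related arguments, goes through a chain of independence properties of Gaussian and $\chi^2$ variables. In this work, we prove the full theorem without any of these properties. Two rescalings show that the F density is the volume factor along the curve left free by the conditioning, and Pythagoras' theorem shows that the null density is constant on that curve. The same calculation gives the conditional law of the statistic whenever the data have a density.
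\end{abstract}

\section{Introduction}\label{sec:intro}

A clustering algorithm will divide a dataset into groups whether or not any groups exist, and a classical two-sample test applied to its output rejects far too often. Selective inference corrects for this by conditioning on the outcome of the algorithm. See \citet{fithian2014} for the general theory and \citet{neufeld2026} for a recent review.

Specifically, suppose that we observe independent data points
\begin{equation}\label{eqn:model}
X_i\sim\mathcal{N}(\mu_i,\sigma^2\mathbf{I}_q),\qquad i\in[n]=\{1,\dots,n\},
\end{equation}
and that we want to compare two clusters $C_k,C_{k'}\subseteq[n]$ estimated from these points. For known $\sigma$, \citet{gao2024} give an exact test based on a truncated $\chi$ distribution, which \citet{chen2023} adapt to k-means. For unknown $\sigma$, \citet{yun2023} give an exact test of
\begin{equation}\label{eqn:null}
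H_0'(C_k,C_{k'}):\ \mu_i=\mu_{i'}\textnormal{ for all }i,i'\in C_k\cup C_{k'},
\end{equation}
based on a truncated F distribution. Tests of the same form were developed earlier for regression by \citet[Section 5.1]{gross2015} and \citet[Theorem 4.1]{loftus2015}. More recently, \citet{yun2024} treat several pairs of clusters at once, and \citet{chen2026} allow an arbitrary unknown covariance matrix.

In this work, we give a simpler proof of the main theorem of \citet{yun2023}. It consists of a three-line change of variables and an application of Pythagoras' theorem, and the only fact it uses about the Gaussian distribution is that the density depends on the distance to the mean alone. Three of the ideas involved have precedents. \citet[Lemma 1]{yang2016} express a selective density as a volume factor times a likelihood, along a ray and for known variance. The selective t-test of \citet{fithian2014} rests on the null density being constant on spheres. Finally, our substitutions are of the kind used in the classical derivation of the t and F densities. Our contribution is a choice of coordinates in which these ideas prove the whole theorem at once.

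Section~\ref{sec:background} states the theorem and reviews how it has been proved. Section~\ref{sec:method} presents our coordinates and main result, whose complete proof is in the Appendix. Section~\ref{sec:discussion} compares the arguments and raises two questions.

\section{Background: the truncated F test}\label{sec:background}

\subsection{The test of \citet{yun2023}}\label{sec:test}

Let $X,\mu\in\R^{n\times q}$ have rows $X_i$ and $\mu_i$, and let $\nm{\cdot}$ and $\langle\cdot,\cdot\rangle$ be the Frobenius norm and inner product. The clustering procedure $\Cl(\cdot)$ may be any Borel map from $\R^{n\times q}$ to a finite or countable set of outcomes. Each outcome specifies the two disjoint, nonempty clusters $C_k,C_{k'}$ to be compared. (If the procedure uses a random seed independent of $X$, we condition on the seed.) Write $m=|C_k|+|C_{k'}|$ and $\ell=m-2$. We consider outcomes with $\ell\geq1$, since otherwise the test statistic is undefined.

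For $C\subseteq[n]$, let $\mathbf{1}_C\in\R^n$ be its indicator vector and let $\mathbf{I}_C=\textnormal{diag}(\mathbf{1}_C)$. With $v=\mathbf{1}_{C_k}/|C_k|-\mathbf{1}_{C_{k'}}/|C_{k'}|$, define
\[
\cP_0=\frac{vv^\top}{\|v\|_2^2},\qquad
\cP_1=\sum_{C\in\{C_k,C_{k'}\}}\left(\mathbf{I}_C-\frac{\mathbf{1}_C\mathbf{1}_C^\top}{|C|}\right),\qquad
\cP_2=\mathbf{I}_n-\cP_0-\cP_1.
\]
The projection $\cP_1$ centers each of the two clusters, so it has rank $\ell$ and $\cP_1v=0$. Hence $\R^{n\times q}$ is the orthogonal sum of the spaces $V_j=\{\cP_jx:x\in\R^{n\times q}\}$, with
\[
\dim V_0=q,\qquad \dim V_1=\ell q.
\]
Under~\eqref{eqn:null} we have $\cP_0\mu=\cP_1\mu=0$, that is, $\mu\in V_2$.

The test uses the statistic
\[
R=\ell\cdot\frac{\nm{\cP_0X}^2}{\nm{\cP_1X}^2},
\]
and conditions on $\Cl(X)$ together with the four quantities
\begin{equation}\label{eqn:four}
T^2=\nm{\cP_0X}^2+\nm{\cP_1X}^2,\qquad \frac{\cP_0X}{\nm{\cP_0X}},\qquad \frac{\cP_1X}{\nm{\cP_1X}},\qquad \cP_2X.
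\end{equation}
The datasets that share these four values with $X$ form the curve
\[
x'(r)=T\left(\sqrt{\frac{r}{\ell+r}}\cdot\frac{\cP_0X}{\nm{\cP_0X}}+\sqrt{\frac{\ell}{\ell+r}}\cdot\frac{\cP_1X}{\nm{\cP_1X}}\right)+\cP_2X,\qquad r>0,
\]
and the truncation set is $\cS'=\{r>0:\Cl(x'(r))=\Cl(X)\}$.

\begin{theorem}[{\citet[Theorem 2]{yun2023}}]\label{thm:yb}
Assume~\eqref{eqn:model}, with $\sigma>0$ unknown. Under $H_0'(C_k,C_{k'})$, the conditional law of $R$ given $\Cl(X)$ and the quantities~\eqref{eqn:four} is $\textnormal{F}_{q,(m-2)q}$ truncated to $\cS'$. If $F(\cdot\,;\cS')$ denotes the CDF of this truncated law, then the p-value
\[
P'=1-F(R;\cS')
\]
is uniform on $[0,1]$.
\end{theorem}

Because the hypothesis depends on the data, ``under $H_0'$'' means that the conclusions hold conditional on $\Cl(X)=c$, for every outcome $c$ of positive probability whose two clusters satisfy~\eqref{eqn:null}.

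\subsection{Existing proofs}\label{sec:existing}

\citet[Appendix A.1]{yun2023} first treat the clusters as fixed and show that $R$ is F distributed and independent of~\eqref{eqn:four}. They remove the conditioning variables in three stages, quoting the following facts.
\begin{itemize}
\item[(a)] Projections of an isotropic Gaussian vector onto orthogonal subspaces are independent.
\item[(b)] The length of a centered isotropic Gaussian vector is independent of its direction. This is applied in both $V_0$ and $V_1$.
\item[(c)] The squared length of such a vector is a multiple of a $\chi^2$ variable.
\item[(d)] The ratio of two independent $\chi^2$ variables is independent of their sum, and is F distributed after normalization.
\end{itemize}
They then pass to a joint density in order to condition on the clustering.

The proof of \citet[Theorem 4.1]{loftus2015} refers back to their known-variance argument, which uses (a), (c), and Basu's theorem for (b). \citet[Section 2.3]{chen2026} outline a different order of steps. They apply (b) in $V_0\oplus V_1$, and then use the fact that a uniform direction in this space splits into a Beta weight and two directions, all independent \citep[see][]{cambanis1981}. In that version, the splitting property does the work of (d) and of both remaining uses of (b).

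\section{Proposed proof: two rescalings}\label{sec:method}

\subsection{Coordinates for $X$}\label{sec:coordinates}

The awkward quantity in~\eqref{eqn:four} is $T$, which involves both $\cP_0X$ and $\cP_1X$. We absorb it by attaching it to the direction of $\cP_1X$. Define $Z=(U,Y,W)$ by
\[
U=\frac{\cP_0X}{\nm{\cP_0X}},\qquad
Y=T\cdot\frac{\cP_1X}{\nm{\cP_1X}}=\sqrt{1+R/\ell}\cdot\cP_1X,\qquad
W=\cP_2X.
\]
Since $Y$ has length $T$ and the same direction as $\cP_1X$, conditioning on~\eqref{eqn:four} is the same as conditioning on $Z$. The advantage is that, for a fixed value of $R$, the matrix $Y$ is just a constant multiple of $\cP_1X$.

For $r>0$ and $z=(u,y,w)$, where $u\in V_0$ has norm one, $y\in V_1\setminus\{0\}$, and $w\in V_2$, let
\begin{equation}\label{eqn:coordinates}
x(r,z)=\frac{\sqrt{r/\ell}\,\nm{y}\,u+y}{\sqrt{1+r/\ell}}+w.
\end{equation}
This is the inverse of the map $X\mapsto(R,Z)$, which is defined off the Lebesgue null set where $\cP_0X=0$ or $\cP_1X=0$. In this notation, $x'(r)=x(r,Z)$.

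\subsection{Main result}

Write
\begin{equation}\label{eqn:f}
f(r)=r^{q/2-1}\cdot(1+r/\ell)^{-(q+\ell q)/2},\qquad r>0,
\end{equation}
for the $\textnormal{F}_{q,\ell q}$ density without its normalizing constant. It takes no extra work to let the data have an arbitrary density, so we state the result in that form.

\begin{theorem}\label{thm:main}
Let $X$ have a density $p$ on $\R^{n\times q}$. Given $\Cl(X)$ and the quantities~\eqref{eqn:four}, the statistic $R$ has a conditional density proportional to
\begin{equation}\label{eqn:conditional}
f(r)\cdot p(x'(r))\cdot\One{r\in\cS'}.
\end{equation}
If $p(x)$ is a function of $\nm{x-\mu}$ and $H_0'(C_k,C_{k'})$ holds, then $p(x'(r))$ does not depend on $r$, and both conclusions of Theorem~\ref{thm:yb} hold.
\end{theorem}

This contains Theorem~\ref{thm:yb}, since $p(x)\propto\exp(-\nm{x-\mu}^2/2\sigma^2)$ under~\eqref{eqn:model}.

Each factor of~\eqref{eqn:f} comes from one rescaling. The first appears when we measure the length of $\cP_0X$ in units of $\nm{\cP_1X}$, and the second when we stretch $\cP_1X$ into $Y$. As for the likelihood, the curve $x'(r)$ is a quarter circle, and under the null all of its points are equally far from $\mu$. This is why $\sigma$ and the unknown means drop out.

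\subsection{Beyond the Gaussian null}

Theorem~\ref{thm:main} shows that the test stays exact when the noise matrix has any spherically symmetric density, such as a multivariate t with one scale shared by all entries. The corresponding property of the ordinary F test is well known; see, for instance, \citet[Proposition 1]{xia2026}. Independent t entries are not spherically symmetric, so there is no conflict with the inflated error rates that \citet{yun2023} observe for them.

We can also keep the model~\eqref{eqn:model} and drop the null. Since $\nm{x'(r)}$ is constant in $r$, the middle factor of~\eqref{eqn:conditional} is then proportional to
\[
\exp\left\{\frac{\sqrt{r}\,\nm{Y}\langle U,\mu\rangle+\sqrt{\ell}\,\langle Y,\mu\rangle}{\sigma^2\sqrt{\ell+r}}\right\}.
\]
This is the analogue, for the F statistic, of \citet[Lemma 1]{yang2016}. If the two clusters merely have the same average mean, as in the null of \citet{gao2024}, then $\langle U,\mu\rangle=0$ but the nuisance term $\langle Y,\mu\rangle$ can remain.

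\section{Discussion}\label{sec:discussion}

We have derived the theorem of \citet{yun2023} from a single change of variables. Their proof is already brief for a reader who grants facts (a)--(d), and our last step, reading a conditional density off a joint density, is the same as theirs. The simplification is in reaching that joint density. The usual proofs of (a)--(d) involve factoring the Gaussian density, passing to polar coordinates in both $V_0$ and $V_1$, identifying two $\chi^2$ laws, and transforming them to a sum and a ratio. The resulting independence statements must then be combined. Our argument uses polar coordinates once and two scalar rescalings, and it has no intermediate distribution and no independence statement. It is not relying on (a) implicitly, since (a) fails for the multivariate t noise covered by Theorem~\ref{thm:main}.

Two questions seem natural. One is whether rescaling by a matrix gives an equally short treatment of the one-dimensional test of \citet{chen2026} for unknown covariance. The other concerns misspecification. By~\eqref{eqn:conditional}, any failure of exactness is due to the variation of $p(x'(r))$ over $\cS'$, and it may be possible to bound this variation for particular non-spherical noise distributions.

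\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Fix an outcome $c$ of positive probability, and define $R$, $Z$, and $x(r,z)$ using the nonrandom projections belonging to $c$. On the event $\Cl(X)=c$, these agree with the data-dependent versions.

For any Borel function $\varphi\geq0$ on $\R^{n\times q}=V_0\oplus V_1\oplus V_2$, with $\kappa=\ell^{-q/2}/2$,
\begin{align*}
\int\varphi(x)\dd x
&=\int\varphi(su+x_1+w)\,s^{q-1}\dd s\dd u\dd x_1\dd w\\
&=\kappa\int\varphi\big(\sqrt{r/\ell}\,\nm{x_1}\,u+x_1+w\big)\,r^{q/2-1}\nm{x_1}^q\dd r\dd u\dd x_1\dd w\\
&=\kappa\int\varphi(x(r,z))\,f(r)\,\nm{y}^q\dd r\dd u\dd y\dd w.
\end{align*}
The first line uses polar coordinates in $V_0$, so $s>0$ and $\mathrm{d}u$ is surface measure on the unit sphere (counting measure if $q=1$). The second substitutes $s=\sqrt{r/\ell}\,\nm{x_1}$ for fixed $x_1\neq0$. The third substitutes $x_1=\lambda y$ with $\lambda=(1+r/\ell)^{-1/2}$ for fixed $r$, which gives $\nm{x_1}^q\dd x_1=\lambda^{q+\ell q}\nm{y}^q\dd y$ because $\dim V_1=\ell q$. Tonelli's theorem allows any order of integration.

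Given $\Cl(X)=c$, the density of $X$ is proportional to $p(x)\One{\Cl(x)=c}$. By this change of variables, the density of $(R,Z)$ is therefore proportional to
\[
\nm{y}^q\cdot f(r)\cdot p(x(r,z))\cdot\One{\Cl(x(r,z))=c}.
\]
Its integral over $r$ is proportional to the marginal density of $Z$, so it is almost surely positive and finite at $z=Z$. Dividing by this integral and using $x(r,Z)=x'(r)$ proves~\eqref{eqn:conditional}.

Under $H_0'(C_k,C_{k'})$ we have $\mu\in V_2$, so~\eqref{eqn:coordinates} and Pythagoras' theorem give
\[
\nm{x(r,z)-\mu}^2=\nm{y}^2+\nm{w-\mu}^2\qquad\textnormal{for every }r>0.
\]
If $p(x)$ is a function of $\nm{x-\mu}$, the factor $p(x'(r))$ is thus constant in $r$, and~\eqref{eqn:conditional} is the $\textnormal{F}_{q,\ell q}$ law truncated to $\cS'$. This law has a continuous CDF, so $P'=1-F(R;\cS')$ is uniform given $Z$ and $\Cl(X)=c$, and hence also given $\Cl(X)=c$ alone. \qed

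\end{document}
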